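# Lower Bounds, Integrality Gaps and Size Trade-offs of Linear Formulations for the Minimum Labeling Spanning k-Forest Problem

Claude

*Autonomous unpublished manuscript*

**RESUMO**

Um algoritmo guloso aproxima o problema da k-floresta geradora minimamente rotulada com fator logarítmico. Mostramos que formulações lineares compactas ficam longe dessa garantia. Para n vértices, k ≤ n/2, custos não negativos nos rótulos e restrições independentes dos custos, o melhor gap de integralidade de pior caso com tamanho polinomial é $n/2^{\Theta(\sqrt{\log n})}$. O tamanho $n^{\Theta(\log n)}$ é necessário e suficiente para um gap logarítmico. Com custos unitários, o melhor gap entre os modelos compactos estáveis sob fusão de rótulos é $n^{1/2+o(1)}$.

**PALAVRAS CHAVE. Formulações Estendidas, Gap de Integralidade, Grafos Coloridos em Arestas.**

**ABSTRACT**

A greedy algorithm approximates the minimum labeling spanning k-forest problem within a logarithmic factor. We prove, unconditionally, that compact linear formulations fall far short of this guarantee. Consider $n$ vertices, $k\le n/2$, nonnegative label costs, and constraints that may depend on the labeled graph but not on the costs. The best worst-case integrality gap attainable with polynomial size is $n/2^{\Theta(\sqrt{\log n})}$. Size $n^{\Theta(\log n)}$ is necessary and sufficient for a logarithmic gap, and remains necessary for gap $n^{0.99}$. For unit costs we consider models that are stable under merging labels, a class that includes the published flow model. The best gap of a compact stable model is $n^{1/2+o(1)}$. The lower bounds hold on complete graphs and include the minimum labeling spanning tree problem.

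**KEYWORDS. Extended Formulations. Integrality Gap. Edge-labeled Graphs.**

**Paper topics (Discrete Optimization, Mathematical Programming)**

## 1. Introduction

Let $G=(V,E,L,\ell)$ be an edge-labeled graph (ELG): a simple graph on $n$ vertices with a surjective labeling $\ell:E\to L$. For $S\subseteq L$, let $G[S]$ be the spanning subgraph formed by the edges with labels in $S$. Call $S$ *feasible* if $G[S]$ has at most $k$ components. We always assume that $L$ is feasible. The minimum labeling spanning k-forest problem (MSLkFP) asks for a smallest feasible set. Given costs $c\in\mathbb R^L_{\ge0}$, we write $\mathrm{OPT}(c)$ for the least cost of a feasible set.

[Corrêa and Campêlo, 2025] treat the problem in two ways. They show that the greedy algorithm MVCA has ratio $H_b=O(\log n)$, where $b$ is the largest label frequency. They also strengthen a compact flow model with valid inequalities, and they list new models as a topic for research. We ask how strong any such model can be. In particular, can a compact linear relaxation give a bound comparable to the greedy guarantee?

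**Definition 1.1.** A *formulation* for $(G,k)$ is a system of linear equations and inequalities in $z\in[0,1]^L$ and any auxiliary variables, such that the incidence vector of every inclusion-minimal feasible set extends to a solution. Its *size* is its number of inequalities. Let $\mathrm{LP}(c)$ be the minimum of $c\cdot z$ over the system. The *gap* is the supremum of $\mathrm{OPT}(c)/\mathrm{LP}(c)$ over $c\ge0$ with $\mathrm{OPT}(c)>0$.

The system may depend on $G$ and $k$ in any way, and need not be efficiently computable. Logarithms are in base 2.

**Theorem 1.2.** *There is an absolute constant $C$ such that the following hold for $1\le k\le n/2$.*

*(a) For every $s\ge n$ there is a complete ELG on $n$ vertices for which every formulation of size at most $s$ has gap at least $n/2^{C\sqrt{\log s}}$. Costs in $\{0,1\}$ suffice.*

*(b) For every $s\ge n^C$, every ELG on $n$ vertices has a formulation of size at most $s$ and gap at most $C\log n\cdot\max\{1,\ n/2^{\sqrt{\log s}/C}\}$.*

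So the best worst-case gap at polynomial size is $n/2^{\Theta(\sqrt{\log n})}$. For every fixed $\varepsilon>0$, gap $n^{1-\varepsilon}$ requires size $n^{\Omega(\log n)}$, while size $n^{O(\log n)}$ already gives gap $O(\log n)$.

For the single objective $\sum_l z_l$, some restriction is needed, since a formulation could simply contain the inequality $\sum_lz_l\ge \mathrm{OPT}(\mathbf 1)$. For $B\subseteq L$, let $G_B$ be obtained by giving all labels of $B$ one common name. Let $c_B$ be $0$ on $B$ and $1$ elsewhere.

**Definition 1.3.** A *model* assigns a formulation to every ELG. It is *stable* if $\mathrm{LP}_{G_B}(\mathbf 1)\le1+\mathrm{LP}_G(c_B)$ for all $G$ and $B$.

Stability says that buying the merged label is as useful as having all of $B$ for free. The flow model of Corrêa and Campêlo is stable, with or without their valid inequalities (Section 5).

**Theorem 1.4.** *There is an absolute constant $C$ such that the following hold for $1\le k\le n/2$.*

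*(a) If a stable model has size at most $s$ on $n$-vertex ELGs, where $s\ge n$, then some complete ELG on $n$ vertices has $\mathrm{OPT}(\mathbf 1)/\mathrm{LP}(\mathbf 1)\ge\sqrt n/2^{C\sqrt{\log s}}$.*

*(b) An explicit stable model of size $O(n^3)$ has $\mathrm{OPT}(\mathbf 1)/\mathrm{LP}(\mathbf 1)\le4\sqrt n$ on every ELG.*

## 2. Related Work

The case $k=1$ is the minimum labeling spanning tree problem of [Chang and Leu, 1997]. The ratio $H_b$ for MVCA appears in [Xiong et al., 2005]. With costs and arbitrary $k$, the same ratio follows from the analysis of greedy submodular cover in [Wolsey, 1982]. Integer programming models were developed in [Captivo et al., 2009], [Chwatal and Raidl, 2011] and [da Silva, 2018], and for general $k$ in [Corrêa and Campêlo, 2024]. We know of no earlier gap bound for this problem that applies to all compact formulations. When all edges have distinct labels and $k=1$, an exact compact formulation exists [Martin, 1991], so shared labels are the source of the difficulty.

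The link between formulations and nonnegative factorizations is due to [Yannakakis, 1991], and was extended to approximations in [Braun et al., 2015]. Two recent preprints give formulation lower bounds for other problems: [arXiv:2612.35578] for certain matroids, where greedy is exact, and [arXiv:2612.22610] for group and directed Steiner trees.

Monotone formulas yield formulations for covering problems [Hrubeš, 2012; Göös et al., 2018; Fiorini et al., 2021]. For $k=1$, the quasi-polynomial endpoint of Theorem 1.2(b) follows from this connection and the greedy analysis. Our upper bound adapts it, using monotone counting circuits in the spirit of [Bazzi et al., 2017]. Lower bounds on monotone depth are known for two-terminal connectivity [Karchmer and Wigderson, 1990] and for spanning connectivity [Goldmann and Håstad, 1998]. They do not imply lower bounds on formulations, as Martin's formulation shows.

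Our lower bound follows the lifting approach of [Chan et al., 2016], [Göös et al., 2016] and [Kothari et al., 2017]. We borrow the sign masks of [Sherstov, 2011], the density-restoring partition of [Göös et al., 2020], and interpolation at perfect squares as in [Špalek, 2008]. Those lifting theorems do not apply directly, for two reasons. A solution must connect every vertex of the gadget, including those it does not use. Also, a nearly linear gap requires a gadget much smaller than the instance. Section 3 gives a construction and an estimate that meet both requirements.

## 3. Complexity of Formulations

An *$r$-factorization* of a matrix expresses it as a sum of at most $r$ nonnegative rank-one matrices. The following form of Yannakakis' argument is standard.

**Lemma 3.1.** *Suppose a formulation of size $s$ has $\mathrm{LP}(c)\ge\varepsilon$ for every $c$ in a family of nonnegative cost vectors. Then the matrix $(c(S)-\varepsilon)$, indexed by these $c$ and the feasible sets $S$, has an $(s+1+|L|)$-factorization.*

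*Proof.* By duality, on the affine space given by the equations, $c\cdot z-\varepsilon$ is a nonnegative combination of the constant $1$ and the $s$ slacks. The coefficients depend only on $c$. Evaluate this identity at an extension of a minimal feasible set $S'\subseteq S$, and add $\sum_l c_l\mathbf 1[l\in S\setminus S']$. ∎

Both lower bounds will follow from one statement.

**Proposition 3.2.** *There is an absolute constant $C_0$ with the following property. For all integers $r\ge n_0\ge2$ there are a complete ELG $G_0$ with at most $n_0$ vertices, a family of 0/1 cost vectors, a family of label sets, and a positive $\varepsilon\le2^{C_0\sqrt{\log r}}/n_0$, such that:*

1. *for each cost vector $c$, the edges of cost zero form a disconnected spanning subgraph;*
2. *for each label set $S$, the graph $G_0[S]$ is connected;*
3. *the matrix $(c(S)-\varepsilon)$ has no $r$-factorization.*

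Put
$$d=\lceil\sqrt{3\log r}\,\rceil+10,\qquad q=2^d,\qquad \varepsilon=q^{115}/n_0 .$$
Then $rn_0^2\le2^{d^2}$, and $\varepsilon$ satisfies the stated bound. If $\varepsilon>1$, a single edge of cost one proves the proposition, because the only entry is negative. Assume from now on that $\varepsilon\le1$, and put
$$N=4q^2,\quad R=\lfloor n_0/q^{73}\rfloor,\quad h=RN,\quad \delta=2N/R,\quad\theta=2q^2\delta .$$
Since $R\ge q^{42}/2$, we have $\delta\le\theta\le1$.

The idea is as follows. A long sequence of signs must change somewhere, and a change requires paying for one of $N$ classes of steps. We construct a signed measure under which almost nothing is paid, although the measure is nonnegative on simple events. We then encode the sequence in an ELG, so that every nonnegative rank-one matrix behaves like a combination of simple events.

### 3.1. A Signed Measure

Give step $t\in\{1,\dots,h\}$ the *class* $i(t)\in\{1,\dots,N\}$ congruent to $t$ modulo $N$. Let $\Omega$ be the set of pairs $(y,u)$, with $y\in\{\pm1\}^N$ and $u=(u_0,\dots,u_h)\in\{\pm1\}^{h+1}$, such that
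$$u_0=1,\qquad u_h=-1,\qquad u_{t-1}=u_t\ \text{ whenever } y_{i(t)}=1 .$$
A *parity equation* prescribes the value of a product of coordinates of $(y,u)$. The empty product is allowed. For a signed measure $\Phi$, write $\Phi[f]$ for the integral of $f$, and $\|\Phi\|$ for the sum of the absolute masses.

**Lemma 3.3.** *There is a signed measure $\Phi$ on $\Omega$ such that:*

*(a) $\Phi(\Omega)\ge1$, $\|\Phi\|\le5q$, and $\Phi(y_i=-1)=\theta/2$ for every $i$;*

*(b) $\Phi(H)\ge-\delta$ for every event $H$ defined by fewer than $2q$ coordinates;*

*(c) $\Phi(H)\ge0$ if, in addition, $H$ is defined by at most $d$ parity equations.*

*Proof.* Let $D=2q$, so that $N=D^2$. Lagrange interpolation gives $P(0)=\sum_{j=1}^D\lambda_jP(j^2)$ for every polynomial $P$ of degree less than $D$, where
$$\lambda_j=\prod_{i\le D,\ i\ne j}\frac{i^2}{i^2-j^2}=(-1)^{j-1}\frac{2(D!)^2}{(D-j)!\,(D+j)!},\qquad|\lambda_j|\le2 .$$
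Let $\psi$ spread the mass $\lambda_j$ uniformly over the vectors $y$ with exactly $j^2$ negative entries. Then $\|\psi\|\le2D$. If $f(y)$ depends on fewer than $D$ coordinates, its average over vectors with a given number of negative entries is a polynomial of degree less than $D$ in that number. Hence
$$\psi[f]=f(1,\dots,1).\tag{1}$$

Let $u^{(t)}$ equal $1$ before position $t$ and $-1$ from position $t$ on. Let $\iota(y)$ be the first index with $y_i=-1$. Define a signed measure on $\Omega$ by
$$\nu[f]=\sum_y\psi(y)\,\frac1R\sum_{j=0}^{R-1}f\big(y,u^{(jN+\iota(y))}\big).$$
By (1), $\nu(\Omega)=1$ and $\nu(y_i=-1)=0$.

Let $f$ be the indicator, on the whole cube, of an event defined by fewer than $D$ coordinates. If $\iota(y)$ is replaced by $1$ in the last display, the result is nonnegative by (1). The replacement in term $j$ only alters positions in $\{jN+1,\dots,jN+N\}$. It therefore affects fewer than $D$ values of $j$, and so $\nu[f]\ge-2D\cdot D/R=-\delta$.

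Next define a nonnegative measure $\eta$. Choose $y$ uniformly and discard the outcome $(1,\dots,1)$. Otherwise, choose $u$ uniformly subject to $(y,u)\in\Omega$. Put $\Phi=\nu+\theta\eta$. Statements (a) and (b) follow.

For (c), we may assume that $H$ contains a point $(y^\circ,u^{(t)})$ of the support of $\nu$, since otherwise $\nu(H)=0$. The conditions $y_{i(t)}=-1$ and $(y,u^{(t)})\in H$ form a consistent system of at most $d+1$ parity equations in $y$. They hold with probability at least $2^{-d-1}$.

For each such $y$, the admissible sequences $u$ form an affine space over $\mathbb F_2$ that meets $H$ at $u^{(t)}$. At least a $2^{-d}$ fraction of this space lies in $H$. Thus $\theta\eta(H)\ge\theta/(2q^2)=\delta$, which proves (c). ∎

### 3.2. The Edge-Labeled Graph

Put $M=q^{11}$ and $m=qM^3$. Let $\mathcal F$ be the set of functions $\{\pm1\}^{M-1}\to\{\pm1\}$ that depend on at most three coordinates. It includes both constants, and $|\mathcal F|\le256M^3$.

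Take $m$ *switches* of each class $i\in\{1,\dots,N\}$. For every switch $a$, every $F\in\mathcal F$ and every $0\le t\le h$, take a *terminal* $(a,F,t)$. Switches and terminals together form the set $W$ of *cells*.

The graph $G_0$ is complete. Its vertices and labels are as follows.

- Each terminal $v$ gives two *terminal vertices* $v^+$ and $v^-$.
- For each switch $a$, each $F$, each step $t$ in the class of $a$, and each pair of signs $\sigma,\tau$, there are two *twin vertices* $P^+,P^-$. Their *left end* is $(a,F,t-1)^\sigma$ and their *right end* is $(a,F,t)^\tau$.
- The edge from $P^+$ to the left end has label $(a,+)$. The edge from $P^-$ to the right end has label $(a,-)$.
- Every other edge is *private*: it has a label of its own.

The number of vertices is at most $12hNm|\mathcal F|\le q^{73}R\le n_0$.

**Cost vectors.** Each $x\in\{\pm1\}^W$ colors the vertices with signs. The vertex $v^\sigma$ gets color $\sigma x_v$. Both twins of a pair with switch $a$ get the color of their left end if $x_a=1$, and that of their right end if $x_a=-1$.

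Define $c^x$ as follows. The label $(a,\sigma)$ costs $0$ if $x_a=\sigma$, and $1$ otherwise. A private label costs $0$ if the ends of its edge have equal colors, and $1$ otherwise. Every edge of cost zero is monochromatic, and both colors occur. This proves item 1 of Proposition 3.2.

**Label sets.** A *key* $\gamma=(g,w)$ assigns to each cell $v$ a number $g_v\in\{0,\dots,M-1\}$ and a sign $w_v$. A *scenario* is a triple $(\xi,y,u)$ with $\xi\in\{\pm1\}^{M-1}$ and $(y,u)\in\Omega$. In a scenario, put
$$\pi_{F,t}=\begin{cases}1,&u_t=1,\\F(\xi),&u_t=-1.\end{cases}$$
Thus the sequence $\pi_{F,0},\dots,\pi_{F,h}$ runs from $1$ to $F(\xi)$, and it can change only at steps with $y_{i(t)}=-1$. A key and a scenario give each cell a value:
$$\mathrm{val}_v=\begin{cases}\xi_{g_v},&g_v\ne0,\\ y_i,&g_v=0\text{ and $v$ is a switch of class } i,\\ \pi_{F,t},&g_v=0,\ v=(a,F,t),\ g_a=0,\\ 1,&g_v=0,\ v=(a,F,t),\ g_a\ne0.\end{cases}$$
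Values do not depend on $w$. Define $x(\gamma,\xi,y,u)$ by $x_v=w_v\,\mathrm{val}_v$. For a fixed key, the color of each vertex is now a function of the scenario, which we call its *profile*.

Let $S_\gamma$ consist of the labels $(a,w_a)$ for all switches with $g_a=0$, together with the labels of all private edges whose ends have the same profile. Let $n_i(\gamma)\le m$ count the switches of class $i$ with $g_a=0$. In every scenario,
$$c^{x(\gamma,\xi,y,u)}(S_\gamma)=\sum_{i=1}^Nn_i(\gamma)\,\mathbf 1[y_i=-1].\tag{2}$$

Call $\gamma$ *good* if, for every $F$ and every step $t$, some switch $a$ of class $i(t)$ has $g_a=g_{(a,F,t-1)}=g_{(a,F,t)}=0$. A uniform key fails to be good with probability at most
$$|\mathcal F|h(1-M^{-3})^m\le n_0\exp(-q)\le1/2 .$$
Our family consists of the sets $S_\gamma$ with $\gamma$ good. The next lemma proves item 2.

**Lemma 3.4.** *If $\gamma$ is good, then $G_0[S_\gamma]$ is connected.*

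*Proof.* First, any two vertices with the same profile lie in one component. This is immediate if their edge is private. Otherwise one of them is a twin vertex. The other twin has the same profile and is joined to both by private edges.

Fix $F$, a step $t$ and a sign $\sigma$, and take a switch $a$ as in the definition of a good key. The terminals $(a,F,t-1)$ and $(a,F,t)$ have vertices with profiles $\sigma\pi_{F,t-1}$ and $\sigma\pi_{F,t}$. Consider the twins with these two ends.

Suppose $w_a=1$, so that $x_a=y_{i(t)}$. If $y_{i(t)}=1$, the two ends have equal colors. If $y_{i(t)}=-1$, the twins copy the right end. Hence the twins have the profile of the right end. Moreover, $P^+$ is joined to the left end by the label $(a,+)\in S_\gamma$. So the two ends lie in one component. The case $w_a=-1$ is symmetric.

We have $\pi_{F,0}=1$ and $\pi_{F,h}=F(\xi)$. Taking $F\equiv-1$ connects the constant profiles $1$ and $-1$. Consequently, one component contains all vertices with a profile of the form $\pm\pi_{F,t}$, and this includes every profile $F(\xi)$ with $F\in\mathcal F$. In particular, it contains all terminal vertices.

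It remains to consider twins, say with switch $a$. If $g_a=0$, one twin is joined to a terminal vertex by the label $(a,w_a)$. If $g_a\ne0$, then $x_a$ and the colors of the two ends each depend on at most one coordinate of $\xi$ and on nothing else. The profile of the twins then belongs to $\mathcal F$. ∎

### 3.3. Rank-One Matrices

For a matrix $Z$ indexed by $x\in\{\pm1\}^W$ and by all keys, define
$$\Psi(Z)=\mathbb E_\gamma\,\mathbb E_\xi\,\Phi\big[Z(x(\gamma,\xi,y,u),\gamma)\big].$$
Here $\gamma$ and $\xi$ are uniform, and $\Phi$ integrates over $(y,u)$.

We use the Fourier coefficients $\hat f(I)=\mathbb E_x[f(x)\prod_{v\in I}x_v]$ and two standard consequences of Bonami's hypercontractive inequality [O'Donnell, 2014, Chapter 9]. A sum of at most $M$ independent uniform signs has $L_q$ norm at most $\sqrt{qM}$. Also, a function $f$ on a Boolean cube, with values in $[0,1]$ and mean $\alpha$, satisfies
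$$\Big(\sum_{|I|=j}\hat f(I)^2\Big)^{1/2}\le q^{j/2}\|f\|_{q/(q-1)}\le q^{j/2}\alpha^{1-1/q}.\tag{3}$$

**Lemma 3.5.** *If $Z(x,\gamma)=f(x)\varphi(\gamma)$, where $f$ and $\varphi$ take values in $[0,1]$, then*
$$\Psi(Z)\ge-4\delta\,2^{-d^2}-23q\,2^{-q/2}.$$

*Proof.* The function $\varphi$ is an average of indicators of its level sets. We may therefore assume that it is the indicator of a set of keys. Let $\mu$ be the uniform measure on keys.

**Step 1: partitioning the keys.** Call $J\subseteq W$ *closed* if it contains the switch of each of its terminals. Let $U$ be the set of keys not yet removed, initially the support of $\varphi$. While $\mu(U)\ge2^{-q/2}$, do the following. Choose a largest closed $J$ such that some assignment to $\gamma_J$ has probability at least $(q/M)^{|J|}$ in $U$. The empty set qualifies, so $J$ exists. Remove the part $B\subseteq U$ consisting of the keys with that assignment.

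Write $e=|J|$. Since $(q/M)^e\mu(U)\le\mu(B)\le(2M)^{-e}$, we have $\mu(U)\le(2q)^{-e}$. This has three consequences:

- $e\le q/2$;
- the parts with $|J|=e$ have total measure at most $(2q)^{-e}$, since all lie in $U$ when the first of them is removed;
- the relative density $\beta=(2M)^e\mu(B)$ is at least $2^{-q/2}$.

The maximality of $J$ gives one more property.

(∗) For closed $J'\supseteq J$, every assignment to $\gamma_{J'\setminus J}$ has probability in $B$ at most $(2q)^{|J'\setminus J|}$ times its uniform probability.

The keys left at the end contribute at least $-5q\,2^{-q/2}$ to $\Psi(Z)$.

**Step 2: expanding one part.** Fix a part $B$ and a vector $\zeta\in\{\pm1\}^J$. From now on $\gamma_J$ is fixed, and $g,w$ range over the cells outside $J$. Let $f_\zeta$ be the restriction of $f$ to $x_J=\zeta$, and let $\alpha$ be its mean. Let $B_g(w)$ be the indicator of $B$, and let $\beta_g$ be its mean over $w$. Then $\mathbb E_g\beta_g=\beta$.

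Let $\chi$ be the indicator of $x_J=\zeta$. Since $J$ is closed, $\chi$ depends only on the scenario. It involves at most $3e$ coordinates of $\xi$. Averaging over $w$ shows that $B$ contributes $(2M)^{-e}\sum_\zeta Y_\zeta$ to $\Psi(Z)$, where
$$Y_\zeta=\sum_{I\subseteq W\setminus J}\hat f_\zeta(I)\,\mathbb E_g\big[\hat B_g(I)K_I(g)\big],\qquad K_I(g)=\mathbb E_\xi\,\Phi\Big[\chi\prod_{v\in I}\mathrm{val}_v\Big].\tag{4}$$

Put $\delta_e=0$ if $e<d$, and $\delta_e=\delta$ otherwise. For fixed $g$ and $\xi$, each value is a constant or a single coordinate of $(y,u)$. Suppose $|I|<q$. Each of the two events $\{\chi=1,\ \prod_{v\in I}\mathrm{val}_v=\pm1\}$ is then defined by at most $e+1$ parity equations in fewer than $2q$ coordinates. By Lemma 3.3, both have $\Phi$-measure at least $-\delta_e$. Hence
$$\Big|\Phi\Big[\chi\prod_{v\in I}\mathrm{val}_v\Big]\Big|\le A(\xi):=\Phi[\chi]+2\delta_e\qquad(|I|<q).\tag{5}$$
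The function $A$ is nonnegative and depends on at most $3e$ coordinates of $\xi$. Its mean $\bar A$ is at most $6q$.

**Step 3: a second moment.** With $\kappa=2q^{-5}$, we claim that
$$\mathbb E_gK_I^2\le\bar A^2\kappa^{|I|}\quad(|I|<q),\qquad\qquad\mathbb E_gK_I^2\le(5q)^2\kappa^q\quad(|I|\ge q).\tag{6}$$

Condition on $O=\{v\notin J:g_v=0\}$. This determines $\mathrm{val}_v$, as a function of the scenario, for every $v\in I\cap O$. For $v\in I\setminus O$ the value is $\xi_{g_v}$, and these indices are independent and uniform in $\{1,\dots,M-1\}$. Put $A_O(\xi)=\Phi[\chi\prod_{v\in I\cap O}\mathrm{val}_v]$, and let $\xi'$ be an independent copy of $\xi$. Then
$$\mathbb E[K_I^2\mid O]=\mathbb E_{\xi,\xi'}\Big[A_O(\xi)A_O(\xi')\Big(\frac{\langle\xi,\xi'\rangle}{M-1}\Big)^{|I\setminus O|}\Big].$$

If $|I|<q$, then $|A_O|\le A$ by (5). Each cell belongs to $O$ independently with probability $1/M$. Taking absolute values and averaging over $O$ gives
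$$\mathbb E_gK_I^2\le\mathbb E_{\xi,\xi'}\big[A(\xi)A(\xi')\rho^{|I|}\big],\qquad\rho=\frac{1+|\langle\xi,\xi'\rangle|}M\le1 .$$
Now condition on the coordinates of $\xi$ and $\xi'$ on which $A$ depends. The conditional $L_q$ norm of $\rho$ is at most $(1+3e+\sqrt{qM})/M\le\kappa$. This proves the first bound.

For the second bound, replace $A$ by the constant $5q\ge\|\Phi\|$ and use $\rho^{|I|}\le\rho^q$.

**Step 4: summing the expansion.** The term $I=\emptyset$ in (4) equals $\alpha\beta(\bar A-2\delta_e)$.

Let $1\le j<q$ and $|I|=j$. Outside $J$, the function $K_I$ depends only on the cells of $I$ and their switches, at most $2j$ cells in all. By (∗) and (6),
$$\mathbb E_g[\beta_gK_I^2]\le\beta(2q)^{2j}\kappa^j\bar A^2 .$$
Apply Cauchy–Schwarz over $I$, with (3) for $B_g$. Then apply Cauchy–Schwarz over $g$, and finally Jensen's inequality and (3) for $f_\zeta$. The terms of (4) with $|I|=j$ have total absolute value at most
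$$\begin{aligned}
&q^{j/2}\,\mathbb E_g\Big[\beta_g^{1-1/q}\Big(\sum_{|I|=j}\hat f_\zeta(I)^2K_I^2\Big)^{1/2}\Big]\\
&\quad\le q^{j/2}\big(\mathbb E_g\beta_g^{1-2/q}\big)^{1/2}\Big(\sum_{|I|=j}\hat f_\zeta(I)^2\,\mathbb E_g[\beta_gK_I^2]\Big)^{1/2}\\
&\quad\le(2q^2\sqrt\kappa)^j(\alpha\beta)^{1-1/q}\bar A\ \le\ 4^{-j}(\alpha\beta)^{1-1/q}\bar A .
\end{aligned}$$
The last inequality uses $q\ge2^{10}$. Comparing $\alpha\beta$ with $2^{-q}$ shows that $(\alpha\beta)^{1-1/q}\le2(\alpha\beta+2^{-q})$. So all these levels together have absolute value at most $\frac23(\alpha\beta+2^{-q})\bar A$.

By Cauchy–Schwarz, Parseval's identity and (6), the terms with $|I|\ge q$ have total absolute value at most
$$\Big(\sum_{|I|\ge q}\hat f_\zeta(I)^2\,\mathbb E_gK_I^2\Big)^{1/2}\le5q\,\kappa^{q/2}\le5q\,2^{-q}.$$
Combining the three estimates and using $\beta\ge2^{-q/2}$, we obtain
$$Y_\zeta\ge-2\delta_e\beta-9q\,2^{-q}\ge-\beta\big(2\delta_e+9q\,2^{-q/2}\big).$$

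There are $2^e$ choices of $\zeta$, so $B$ contributes at least $-2^e\mu(B)(2\delta_e+9q\,2^{-q/2})$. Summing over all parts gives at least
$$-2\delta\sum_{e\ge d}q^{-e}-9q\,2^{-q/2}\sum_{e\ge0}q^{-e}\ \ge\ -4\delta\,2^{-d^2}-18q\,2^{-q/2}.$$
Adding the contribution of the leftover keys completes the proof. ∎

### 3.4. The Lower Bounds

*Proof of Proposition 3.2.* Only item 3 remains. Let $Z(x,\gamma)=c^x(S_\gamma)-\varepsilon$ for good keys, and let $Z(x,\gamma)=0$ for the others. Our parameters give $Nm\theta=64q^{40}/R\le\varepsilon$. By (2) and Lemma 3.3(a),
$$\Psi(Z)\le\Pr[\gamma\text{ is good}]\,\Big(\frac{Nm\theta}2-\varepsilon\Big)\le-\frac{Nm\theta}4<-5\delta .$$

Suppose that $Z$ has an $r$-factorization. Its entries are at most $n_0^2$. So each term can be written as $n_0^2f(x)\varphi(\gamma)$, with $f$ and $\varphi$ taking values in $[0,1]$. Since $rn_0^2\le2^{d^2}$, Lemma 3.5 gives
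$$\Psi(Z)\ge-4\delta-23q\,2^{d^2-q/2}.$$
For $d\ge10$ we have $2d^2+d+5\le q/2$. Therefore $23q\,2^{d^2-q/2}\le2^{-d^2}\le1/n_0\le\delta$. This yields $\Psi(Z)\ge-5\delta$, a contradiction. ∎

*Proof of Theorems 1.2(a) and 1.4(a).* We may assume $n\ge8$, since otherwise the bounds are trivial for large $C$. Choose $p\ge1$ and $n_0\ge2$ with $pn_0\le n-k+1$. Apply Proposition 3.2 with $r=s+1+n^2$, and build $G$ as follows.

Take $p$ copies of $G_0$ with disjoint vertices and labels, and choose a root in each copy. Add padding vertices to reach $n-k+1$ vertices. Join the roots and the padding vertices by a tree whose edges all have one new label. Add $k-1$ further vertices, and give every missing edge a private label.

Extend each cost vector $c$ to a vector $\tilde c$. It equals $c$ on every copy, $0$ on the tree label, and $1$ on the new private labels. Extend each set $S$ to $\tilde S$ by taking $S$ in every copy and adding the tree label. Then $\tilde S$ is feasible and $\tilde c(\tilde S)=p\,c(S)$. By Lemma 3.1 and Proposition 3.2, every formulation of size at most $s$ has
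$$\mathrm{LP}(\tilde c)<p\varepsilon\quad\text{for some }\tilde c .$$

On the other hand, $\mathrm{OPT}(\tilde c)\ge p$. To see this, partition $V$ into $p+k$ parts. From each copy, take as one part the vertices outside the zero-cost component of its root. Take the $k-1$ further vertices as singletons, and let all remaining vertices form the last part. No edge of cost zero joins different parts. Each label of cost one joins at most one pair of parts. At least $p$ such labels are therefore needed.

Taking $p=1$ and $n_0=n-k+1$ gives gap at least $1/\varepsilon\ge n/2^{O(\sqrt{\log s})}$. This proves Theorem 1.2(a).

For Theorem 1.4(a), take $p=n_0=\lfloor\sqrt{n/2}\rfloor$, and let $B$ be the set of labels with $\tilde c_l=0$. The unit-cost optimum of $G_B$ is at least $p$. By stability, its LP value is at most $1+p\varepsilon\le1+2^{C_0\sqrt{\log r}}$. ∎

## 4. Approximation by Larger Formulations

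For a partition of $V$, let $t_l$ be the number of parts incident with an edge of label $l$ that joins different parts. Adding label $l$ and merging the parts it connects reduces their number by at least $t_l/2$.

**Theorem 4.1.** *For every ELG, every $k<n$ and every integer $1\le T\le n$, there is a formulation of size $2^{O(\log n+\log^2(2T))}$ with gap at most $4\lceil n/T\rceil H_n$.*

*Proof.* Put $\lambda=2\lceil n/T\rceil$. For each partition into $p>k$ parts, put $\Delta=p-k$ and consider the inequality
$$\lambda\sum_l\min\{t_l,\Delta\}\,z_l\ge\Delta.\tag{7}$$

**These inequalities bound the gap.** Let $z\ge0$ satisfy all of them. Suppose the labels chosen so far leave $k+\Delta$ components, with $\Delta>0$. Label $l$ reduces the excess over $k$ by some $d_l\le\Delta$, and $d_l\ge\min\{t_l,\Delta\}/2$. By (7), some label has $d_l>0$ and $c_l/d_l\le2\lambda(c\cdot z)/\Delta$. Repeatedly choosing such a label gives a feasible set of cost at most $2\lambda H_n\,(c\cdot z)$.

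**It suffices to factorize their slacks.** Suppose the slack of (7) for a partition $\mathcal P$ at a feasible set $S$ equals $\langle\alpha_{\mathcal P},\beta_S\rangle$, for nonnegative vectors in $\mathbb R^r$. Introduce variables $\beta\in\mathbb R^r_{\ge0}$ and equate each slack with $\langle\alpha_{\mathcal P},\beta\rangle$. This is a formulation of size $r+2|L|$ that implies (7).

We obtain the factorization from deterministic protocols between Alice, who knows $\mathcal P$, and Bob, who knows $S$. A 0/1 matrix computed by exchanging $j$ bits has a $2^j$-factorization, with one term for each accepting transcript.

**Finding $\Delta$ distinct parts.** Order $V$. Bob fixes a spanning forest of $G[S]$ with exactly $k$ trees. Let $A$ be the set of smallest vertices of Alice's parts, and let $B$ be the set of smallest vertices of Bob's trees.

There is a sorting network on $n$ inputs of depth $O(\log n)$ [Ajtai et al., 1983]. Use it to sort the incidence vectors of $A$ and $B$ in decreasing order. Call a wire *active* if it carries $1$ for $A$ and $0$ for $B$. The active outputs of the network are those in positions $k<j\le p$.

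If a comparator has an active output, then it has an active input. If both outputs are active, then so are both inputs. For each of the 16 possible input patterns, fix an injection from the active outputs to the active inputs. Tracing backwards gives distinct vertices $v_j\in A\setminus B$, for $k<j\le p$.

The players can find $v_j$ from $j$ with $O(\log n)$ bits, by exchanging four bits per comparator visited. By tracing forwards, they can likewise decide whether a given vertex is some $v_j$, and find that $j$.

Let $X_j$ be the part containing $v_j$. Bob's path from $v_j$ to the smallest vertex of its tree ends at a vertex smaller than $v_j$. It therefore ends outside $X_j$.

**Shortening the path.** Divide the vertices of this path into at most $T$ consecutive segments of $\lceil n/T\rceil$ vertices, followed by a shorter remainder. Bob can specify, with $O(\log n)$ bits, a list of at most $4T^2$ vertices that meets every segment.

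To see this, identify $V$ with a subset of $\mathbb Z_P$, for a prime $n\le P\le2n$. If $P\le4T^2$, use all vertices. Otherwise consider the list $(a+ib)_{0\le i<4T^2}$, with $a,b$ uniform in $\mathbb Z_P$. Its entries are uniform and pairwise independent, and each segment has density at least $1/(2T)$. By Chebyshev's inequality, a given segment is missed with probability at most $1/(2T)$. Hence some pair $(a,b)$ works, and Bob sends it.

Bob marks one listed vertex in each segment, and also the ends of the path. The players perform a binary search among the marked vertices. In each round Bob names a vertex by its position in the list, and Alice says whether it lies in $X_j$. After $O(\log^2(2T))$ bits they have determined a subpath $Q_j$, known to Bob, that starts in $X_j$, ends outside $X_j$, and has at most $\lambda$ edges.

**The factorization.** Let $\mathrm{out}(j,i,l)$ indicate that the $i$-th edge of $Q_j$ has label $l$ and leaves $X_j$. Let $\mathrm{in}(j,i)$ indicate that it enters $X_j$. Both are zero if there is no such edge. Each $Q_j$ leaves $X_j$ exactly once more than it enters. So the slack of (7) at $S$ equals
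$$\sum_{i\le\lambda}\sum_l\Big(\min\{t_l,\Delta\}\mathbf 1[l\in S]-\sum_j\mathrm{out}(j,i,l)\Big)+\sum_{i\le\lambda}\sum_j\mathrm{in}(j,i).$$

If $t_l\ge\Delta$, write the bracket as $\sum_j(\mathbf 1[l\in S]-\mathrm{out}(j,i,l))$. If $t_l<\Delta$, write it as
$$\sum_v\Big(\mathbf 1[l\in S]-\sum_{j:\,v_j=v}\mathrm{out}(j,i,l)\Big),$$
where $v$ ranges over the smallest vertices of the parts counted by $t_l$.

Every summand is $0$ or $1$, because the vertices $v_j$ are distinct. Alice knows which summands are present, and absent ones are set to zero. There are $n^{O(1)}$ possible summands. Each is computed by the protocols above, followed by the announcement of one edge and a constant number of bits. The total is $O(\log n+\log^2(2T))$ bits per summand, which gives the claimed size. ∎

Theorem 1.2(b) follows by taking $T=\min\{n,\lfloor2^{\sqrt{\log s}/C}\rfloor\}$ with $C$ large enough. Theorem 4.1 concerns size only. We make no claim about the time needed to write down the formulation.

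## 5. Mathematical Programming Model

The flow model in [Corrêa and Campêlo, 2025] bounds the flow on each edge $e$ by a big-M multiple of $z_{\ell(e)}$. It is reinforced by a covering inequality at each vertex and by an inequality that counts edges. For a big-M value depending only on $n$ and $k$, the model is stable. Indeed, giving the merged label the value $1$, and keeping all other variables, preserves every constraint.

Its unit-cost gap is linear in $n$. Take $k=1$, a big-M value of at least $n$, and $n/3$ disjoint triangles with one common label. Join one vertex to each of the other triangles by a private edge. The optimum is $n/3$. Give the common label the value $1$ and each private label the value $3/n$. This satisfies the model and both valid inequalities, at cost less than $2$.

A better compact model can be built from ingredients familiar for $k=1$: multi-commodity flows and label constraints at each vertex (see [Chwatal and Raidl, 2011]). Add an artificial vertex $o$ adjacent to all of $V$. For $v\in V$ and each neighbor $u$ of $v$, let $x_{vu}\ge0$ express that $u$ is the parent of $v$. With $z\in[0,1]^L$, impose
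$$\begin{aligned}
&\textstyle\sum_ux_{vu}=1&&\forall v\in V,&&\text{(8a)}\\
&\textstyle\sum_{u\in V:\ \ell(vu)=l}x_{vu}\le z_l&&\forall v\in V,\ l\in L,&&\text{(8b)}\\
&\text{the capacities $x$ admit a unit flow from $v$ to $o$}&&\forall v\in V,&&\text{(8c)}\\
&\textstyle\sum_vx_{vo}\le k,\qquad\sum_lz_l\ge1.&&&&\text{(8d)}
\end{aligned}$$

*Proof of Theorem 1.4(b).* Orienting a spanning forest towards its roots shows that (8) is a formulation. Its size is $O(n^3)$. It is stable because, by (8a), a merged label of value $1$ satisfies (8b).

Let $(x,z)$ be a solution, and put $Z=\sum_lz_l\ge1$. Consider an iteration of MVCA with $k+\Delta$ components, where $\Delta>0$. For a component $X$, let $K(X)$ be the set of labels on edges leaving $X$, and put $\alpha_X=\max\{0,1-\sum_{v\in X}x_{vo}\}$.

Constraints (8b) and (8c) give $|X|\sum_{l\in K(X)}z_l\ge\alpha_X$. Constraint (8d) gives $\sum_X\alpha_X\ge\Delta$. Since $0\le\alpha_X\le1$, Cauchy–Schwarz yields
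$$\sum_lt_lz_l=\sum_X\sum_{l\in K(X)}z_l\ge\sum_X\frac{\alpha_X^2}{|X|}\ge\frac{\Delta^2}n .$$
The label chosen by MVCA therefore removes at least $\Delta^2/(2nZ)$ components. Unless the algorithm stops, $1/\Delta$ increases by at least $1/(2nZ)$.

After $\lceil\sqrt{2nZ}\,\rceil$ iterations the excess is at most $\sqrt{2nZ}$, and every later iteration reduces it by at least one. Hence
$$\mathrm{OPT}(\mathbf 1)\le2\sqrt{2nZ}+1\le4\sqrt n\,Z .\qquad∎$$

## 6. Conclusion

For $k\le n/2$ and arbitrary nonnegative label costs, the best gap of a polynomial-size formulation is $n/2^{\Theta(\sqrt{\log n})}$. Matching the logarithmic guarantee of the greedy algorithm takes size $n^{\Theta(\log n)}$. For unit costs, the best exponent among compact stable models is $1/2$, and model (8) attains it.

The lower bound with costs allows any auxiliary variables and any polynomial number of valid inequalities chosen independently of the costs. It also covers $o(\log n)$ rounds of the Sherali–Adams hierarchy applied to a compact model, since the result has size $n^{o(\log n)}$. It does not cover branching, or cuts generated in response to the objective.

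Three questions remain open: whether compact semidefinite formulations can do better, what the trade-off is in terms of the frequency $b$, and whether the subpolynomial factor in Theorem 1.4(a) can be removed.
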